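# Risk-Consistent Tuning for Generalized Ridge Estimation: A Short Proof by Comparison with the MLE

Claude

*Autonomous unpublished manuscript*

## Abstract

Iwasawa (2025) shows that, in nonlinear likelihood models, a ridge penalty chosen by a Stein-type risk estimate asymptotically attains the oracle risk. This note gives a short, self-contained proof that does not analyze the risk estimate. The theorem's inverse-Hessian condition forces the sample log-likelihood to be concave outside an event of probability $O(N^{-2})$. A single inequality then places every candidate estimator within root mean square distance $O(N^{-1})$ of the maximum likelihood estimator. Every selection rule is therefore risk consistent. The proof uses weaker assumptions than the original, gives a rate, and allows penalties of order $o(N^{-1/2})$ in place of $O(N^{-1})$.

## 1 Introduction

A rare but large error can account for much of the mean squared error (MSE) of a maximum likelihood estimator (MLE). Ridge penalties guard against such errors, but their strength $\lambda$ must be chosen. Iwasawa (2025) chooses it by minimizing a plug-in version of Stein's unbiased risk estimate (SURE) over candidates of order $N^{-1}$. The main theorem of that paper, its Theorem 3, states that the exact risk at the selected penalty, divided by the smallest risk among the candidates, converges in probability to one.

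This note proves the theorem by showing that all candidates have asymptotically the same risk. A penalty of order $N^{-1}$ should move the MLE by order $N^{-1}$, which is negligible beside its sampling error of order $N^{-1/2}$.

The difficulty is that this comparison is needed in mean square. Even a small penalty can move the maximizer to a distant mode of the likelihood, and a jump with probability of order $N^{-1}$ would change the risk at first order. The theorem assumes a moment bound on the inverse Hessian, but only at nonrandom parameter values. That bound cannot simply be applied at the data-dependent points of a mean value expansion.

Two steps resolve this. First, along a fixed line segment, a singular Hessian would make the norm of its inverse nonintegrable. The moment bound thus prevents eigenvalues from changing sign, and a log-likelihood with negative definite Hessian at the true value is concave everywhere. Second, comparing the penalized objective at the ridge estimator and at the MLE bounds the distance between them. The theorem then follows from the triangle inequality in $L^2$.

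Section 2 discusses earlier work and Section 3 defines the estimator. Section 4 states the two steps, and Section 5 states the theorem. Section 6 considers its practical meaning and Section 7 concludes. The Appendix contains the complete proofs.

## 2 Related Literature

Risk consistency of tuning by SURE (Stein, 1981) is usually obtained from uniform convergence of the criterion, as in Abadie and Kasy (2019). Iwasawa (2025, Section 5.2) takes this route. That argument introduces an auxiliary shrinkage estimator and compares its risk with both the criterion and the ridge risk (Lemmas B.7 and B.8). It then bounds the oracle risk from below (Lemma B.12). Moments up to order sixteen are assumed. I know of no other proof of the theorem. My description follows the outline in the main text of that paper; I have not seen its online appendix and use none of its lemmas.

The proof below needs no auxiliary estimator, stochastic expansion of the ridge estimator, or convergence of the criterion. It uses moments of order at most four.

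Its ingredients have precedents. That penalties of order $o(N^{-1/2})$ leave the limit distribution unchanged is familiar from Knight and Fu (2000) for linear regression. Dæhlen, Hjort and Hobæk Haff (2026) study limit distributions after tuning more generally. Convergence of moments requires tail bounds as well, which Masuda and Shimizu (2017) obtain for regularized estimators from polynomial-type large deviation inequalities.

Here concavity supplies the tail bound. Its use to confine a maximizer follows the argument of Hjort and Pollard (1993, Lemma 2). The integration argument that excludes singular Hessians is in the spirit of Bulinskaya's (1961) lemma on zeros of smooth random functions. The contribution of this note is to observe that the theorem's assumptions already imply the required concavity, and that this makes the selection rule irrelevant to the proof.

## 3 Setup and Generalized Ridge Estimator

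The data $Z_1,\dots,Z_N$ are i.i.d. with (possibly conditional) density $f(z;\theta_0)$, where $\theta_0\in\Theta\subset\mathbb R^p$. Put $L_N(\theta)=N^{-1}\sum_i\log f(Z_i;\theta)$. Fix a target $\theta_H$ and a matrix $\Lambda$ such that $W=\Lambda'\Lambda$ is positive definite. The MLE and the generalized ridge estimator are measurable maximizers

$$
\hat\theta\in\arg\max_{\theta\in\Theta}L_N(\theta),\qquad
\hat\theta_\lambda\in\arg\max_{\theta\in\Theta}\bigl\{L_N(\theta)-\lambda\|\Lambda(\theta-\theta_H)\|^2\bigr\},
$$

with $\hat\theta_\lambda=\hat\theta$ at $\lambda=0$. For fixed $\lambda\ge0$, the exact risk is

$$
R(\lambda)=E\|\hat\theta_\lambda-\theta_0\|^2 .
$$

The Hessian $H_1(z;\theta)$ of $\log f(z;\theta)$ and its derivative $H_2(z;\theta)$ exist on $\Theta$. This is presupposed by Assumption 8 of Iwasawa (2025), which involves both at every $\theta\in\Theta$. No continuity of $H_2$ or bound on it is needed here.

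## 4 Finite Sample Comparison with the MLE

**Notation.** Let
$$
\hat J(\theta)=-N^{-1}\sum_i H_1(Z_i;\theta),\qquad J=-E\{H_1(Z_1;\theta_0)\}.
$$
Norms are Euclidean or Frobenius, and $\|A^{-1}\|=\infty$ if $A$ is singular. For symmetric matrices, $\iota_{\min}$ is the smallest eigenvalue, and $>$ and $\ge$ refer to the definite and semidefinite orders.

**Assumption A.** $J>0$ and $E\|H_1(Z_1;\theta_0)\|^4<\infty$. There are $\rho>0$ and $M_i=M(Z_i)\ge0$ with $EM_i^4<\infty$ such that
$$
\|H_1(Z_i;\theta)-H_1(Z_i;\theta_0)\|\le M_i\|\theta-\theta_0\|
\quad\text{for }\theta\in\Theta,\ \|\theta-\theta_0\|\le\rho .
$$

**Assumption B.** $E\|\hat\theta-\theta_0\|^4=O(N^{-2})$ and $\sqrt N(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,J^{-1})$.

**Assumption C.** $\Theta$ is convex, and there is an $N_0$ such that $\sup_{\theta\in\Theta}E\|\hat J(\theta)^{-1}\|<\infty$ for each $N\ge N_0$.

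All three follow from the hypotheses of Theorem 3 of Iwasawa (2025). In the numbering of that paper:

- Assumption 6 gives $J>0$, and Assumption 7 gives the fourth moment of $H_1$. Assumption 4, as strengthened in the theorem, gives the Lipschitz bound with eight moments. The smallest valid $M_i$ is a function of $Z_i$. This yields A.
- Assumption 5 bounds the sixteenth moment of $\sqrt N(\hat\theta-\theta_0)$. The linear expansion and information equality in Assumption 6 give the normal limit, by the central limit theorem. This yields B.
- Assumption 8 at $\lambda=0$ bounds $\sup_\theta E\|\hat J(\theta)^{-1}\|^{16}$, and the theorem assumes that $\Theta$ is convex. This yields C.

### 4.1 Concavity of the Log-Likelihood

The first lemma turns curvature at one point into a global property.

**Lemma 1.** *Let Assumption C hold and fix $N\ge N_0$. Outside a null set, $\hat J(\theta_0)>0$ implies $\hat J(\theta)\ge0$ for all $\theta\in\Theta$.*

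### 4.2 Distance from the MLE

With distant modes excluded, one random variable bounds the effect of all small penalties.

**Lemma 2.** *Let Assumptions A–C hold and let $\bar\lambda_N\to0$. There are random variables $D_N$ such that, for all large $N$,*
$$
\|\hat\theta_\lambda-\hat\theta\|\le D_N\quad\text{for every }\lambda\in[0,\bar\lambda_N],
\qquad ED_N^2=O(\bar\lambda_N^2+N^{-2}).
$$

## 5 Data-Driven Choice of the Penalty

### 5.1 MSE-based Selector

Let $\mathcal L_N\subset[0,\bar\lambda_N]$ be a nonempty set of candidates. Iwasawa (2025) takes $\mathcal L_N$ closed and $\bar\lambda_N=O(N^{-1})$. The selector $\hat\lambda$ minimizes over $\mathcal L_N$ the criterion

$$
\hat R(\lambda)=\|(\hat A_\lambda-I)(\hat\theta-\theta_H)\|^2+2\operatorname{trace}(\hat V\hat A_\lambda)-\operatorname{trace}(\hat V),
$$

where $\hat A_\lambda=\{\hat J(\hat\theta)+2\lambda W\}^{-1}\hat J(\hat\theta)$ and $\hat V=\hat J(\hat\theta)^{-1}/N$. The only property of this selector used below is that $\hat\lambda\in\mathcal L_N$.

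### 5.2 Risk Consistency

**Theorem 1.** *Let Assumptions A–C hold and let $\bar\lambda_N=o(N^{-1/2})$. There is a constant $C$ such that, for all large $N$, every selector $\tilde\lambda$ with values in $\mathcal L_N$ satisfies, in every sample,*

$$
1\le\frac{R(\tilde\lambda)}{\inf_{\lambda\in\mathcal L_N}R(\lambda)}\le1+C\bigl(\sqrt N\,\bar\lambda_N+N^{-1/2}\bigr),
$$

*where $R(\tilde\lambda)=R(\lambda)|_{\lambda=\tilde\lambda}$.*

Taking $\tilde\lambda=\hat\lambda$ and $\bar\lambda_N=O(N^{-1})$ gives Theorem 3 of Iwasawa (2025). Its convergence in probability is strengthened to the nonrandom bound $1+O(N^{-1/2})$.

**Remark 1.** The order $o(N^{-1/2})$ cannot be replaced by $O(N^{-1/2})$ in a statement about all selectors. For $Z_i\sim\mathcal N(\theta_0,1)$, $\Theta=\mathbb R$, $\Lambda=1$ and $b=\theta_0-\theta_H\ne0$,
$$
R(\lambda)=\frac{N^{-1}+4\lambda^2b^2}{(1+2\lambda)^2},
\qquad\text{so}\qquad
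\frac{R(N^{-1/2})}{R(0)}\to1+4b^2 .
$$

**Remark 2.** The range $O(N^{-1})$ is motivated by the first-order dominance result of Iwasawa (2025, Theorem 1). That result is not needed here, but it follows directly from the calculation of Theobald (1974). Let $\bar S$ be the average score at $\theta_0$, which has mean zero and, under the information equality, variance $J/N$. Put $b=\theta_0-\theta_H$ and $B=J+2\lambda W$. The first-order MSE is the second moment matrix of the leading term $B^{-1}(\bar S-2\lambda Wb)$, namely
$$
\Sigma_\lambda=B^{-1}(J/N+4\lambda^2Wbb'W)B^{-1}.
$$
Hence
$$
B(\Sigma_0-\Sigma_\lambda)B=\frac{4\lambda}{N}\bigl(W-N\lambda Wbb'W+\lambda WJ^{-1}W\bigr).
$$
By Cauchy–Schwarz, $Wbb'W\le(b'Wb)W$. Thus $\Sigma_0>\Sigma_\lambda$ whenever $\lambda>0$ and $N\lambda\,b'Wb\le1$.

## 6 Practical Implications

Over a search range of order $N^{-1}$, oracle risk consistency does not distinguish between tuning rules. It holds for SURE, for cross-validation, and for the rule that always takes the largest candidate.

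This is compatible with the large differences between rules in the simulations of Iwasawa (2025). There the probability of one outcome decreases with $N$, whereas the theorem concerns a fixed distribution.

Lemma 1 also gives a check on applicability. If, with positive probability, the sample Hessian is negative definite at $\theta_0$ but has a positive eigenvalue elsewhere, then the inverse-Hessian condition fails at that sample size.

## 7 Conclusion

The MSE-based selector is risk consistent because all the estimators among which it chooses are uniformly close to the MLE in mean square. The inverse-Hessian condition provides the global control needed for this comparison by making the log-likelihood concave with high probability. Ranking tuning rules would require higher-order risk comparisons, wider search ranges, or models in which information weakens with the sample size.

## Appendix: Proofs

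### Proof of Lemma 1

Fix $\theta\in\Theta$ and set $A(t)=\hat J(\theta_0+t(\theta-\theta_0))$ for $t\in[0,1]$. Tonelli's theorem and Assumption C give
$$
E\int_0^1\|A(t)^{-1}\|\,dt<\infty,
$$
so the integral is finite almost surely.

Suppose that $A(s)v=0$ for some $s\in[0,1]$ and unit vector $v$. Since $A$ is differentiable at $s$, there is a $K>0$ with $\|A(t)v\|\le K|t-s|$ for $t$ near $s$. For these $t$,
$$
\|A(t)^{-1}\|\ge\frac1{K|t-s|},
$$
and the integral diverges.

Almost surely, therefore, the continuous function $t\mapsto\iota_{\min}(A(t))$ has no zero, and $\hat J(\theta_0)>0$ implies $\hat J(\theta)>0$. Apply this to each $\theta$ in a countable dense subset of $\Theta$ and use the continuity of $\hat J$. ∎

### Proof of Lemma 2

*Step 1: an event with positive curvature.* Put $\kappa=\iota_{\min}(J)/3$, $m=1+EM_1$ and $r=\frac12\min(\rho,\kappa/m)$. Let $G$ be the event
$$
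\|\hat J(\theta_0)-J\|\le\kappa,\qquad N^{-1}\sum_iM_i\le m,\qquad\|\hat\theta-\theta_0\|\le r,
$$
with the null set of Lemma 1 removed.

An average of $N$ centered i.i.d. variables $X_i$ has fourth moment at most $3N^{-2}EX_1^4$. Apply this to the entries of $\hat J(\theta_0)-J$ and to $N^{-1}\sum_i(M_i-EM_i)$. Together with Assumption B, Markov's inequality gives
$$
P(G^c)=O(N^{-2}).\tag{1}
$$

On $G$, any $\theta\in\Theta$ within distance $r$ of $\hat\theta$ is within $2r$ of $\theta_0$, so $\|\hat J(\theta)-J\|\le\kappa+2rm\le2\kappa$. Also $\hat J(\theta_0)>0$, so Lemma 1 applies. Thus, on $G$,
$$
\hat J(\theta)\ge0\ \text{ for all }\theta\in\Theta,
\qquad
\hat J(\theta)\ge\kappa I\ \text{ if also }\|\theta-\hat\theta\|\le r.\tag{2}
$$

*Step 2: comparison of the objectives.* Put $w=\iota_{\min}(W)$ and $T=\|W(\hat\theta-\theta_H)\|$. Then $T\le c(1+\|\hat\theta-\theta_0\|)$ for a constant $c$.

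Take $\lambda\in[0,\bar\lambda_N]$ and let $h=\|\hat\theta_\lambda-\hat\theta\|$. We may assume $h>0$, and hence $\lambda>0$. Write $\hat\theta_\lambda=\hat\theta+hv$ with $\|v\|=1$, and define
$$
g(t)=L_N(\hat\theta)-L_N(\hat\theta+tv)\ge0,\qquad0\le t\le h.
$$
The penalized objective is at least as large at $\hat\theta_\lambda$ as at $\hat\theta$. Expanding the penalty gives $g(h)\le-\lambda\{2hv'W(\hat\theta-\theta_H)+h^2v'Wv\}$, and therefore
$$
\frac{g(h)}h+\lambda wh\le2\lambda T.\tag{3}
$$
Since $g(h)\ge0$, it follows that $h\le2T/w$ in every sample.

On $G$, (2) shows that $g$ is convex and that $g''\ge\kappa$ on $[0,s]$, where $s=\min(h,r)$. Moreover $g(0)=0$, and $g'(0)\ge0$ because $g\ge0$. Combining these facts with (3),
$$
\frac{\kappa s}2\le\frac{g(s)}s\le\frac{g(h)}h\le2c(1+r)\bar\lambda_N .
$$
Thus $\min(h,r)\le c_1\bar\lambda_N$, where $c_1=4c(1+r)/\kappa$. Once $N$ is so large that $c_1\bar\lambda_N<r$, this forces $h\le c_1\bar\lambda_N$ on $G$.

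*Step 3: the second moment.* By Step 2, for all large $N$ and all $\lambda\in[0,\bar\lambda_N]$,
$$
\|\hat\theta_\lambda-\hat\theta\|\le D_N:=c_1\bar\lambda_N+(2T/w)\mathbf 1_{G^c}.
$$
The inequality $(1+x)^2\le4(1+x^4)$, together with (1) and Assumption B, gives
$$
E(T^2\mathbf 1_{G^c})\le4c^2\bigl\{P(G^c)+E\|\hat\theta-\theta_0\|^4\bigr\}=O(N^{-2}).
$$
Hence $ED_N^2=O(\bar\lambda_N^2+N^{-2})$. ∎

### Proof of Theorem 1

By Assumption B, $R(0)$ is finite for large $N$. Fatou's lemma for convergence in distribution gives $\liminf_N NR(0)\ge\operatorname{trace}(J^{-1})>0$. Lemma 2 therefore yields
$$
\eta_N:=\{ED_N^2/R(0)\}^{1/2}=O\bigl(\sqrt N\,\bar\lambda_N+N^{-1/2}\bigr)\to0 .
$$
By the triangle inequality in $L^2$,
$$
\bigl|R(\lambda)^{1/2}-R(0)^{1/2}\bigr|\le\eta_NR(0)^{1/2}\qquad\text{for all }\lambda\in[0,\bar\lambda_N].
$$
Since $\tilde\lambda\in\mathcal L_N\subset[0,\bar\lambda_N]$, for all large $N$,
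$$
1\le\frac{R(\tilde\lambda)}{\inf_{\lambda\in\mathcal L_N}R(\lambda)}\le\Bigl(\frac{1+\eta_N}{1-\eta_N}\Bigr)^2=1+O(\eta_N).\qquad∎
$$
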